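\documentclass{article}
\usepackage{geometry, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand*{\sigmam}{\sigma_{-}}

\title{Inverting the collapsing sum one entry at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The collapsing sum is a combinatorial model of a Gaussian filter. Dillon determined when a partial matrix over an abelian group can be completed to a matrix with a prescribed balanced collapsing sum, and in how many ways. We give a short proof of this theorem in which existence, uniqueness, and the number of completions all come from one lemma about filling a single blank.
\end{abstract}

\section{Introduction}

Repeatedly averaging the $2\times2$ blocks of an image blurs it much as a Gaussian filter does. Dillon \cite{dillon} studied how to undo one such step when some of the original entries are known, a problem in discrete tomography related to the rectangular scans of Frosini and Nivat \cite{frosini-nivat}.

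Fix an additive abelian group $G$. The \textit{balanced collapsing sum} of $C=(c_{i,j})\in G^{m\times n}$ is the $(m-1)\times(n-1)$ matrix given by
\[ \sigmam(C)_{i,j}=c_{i,j}-c_{i+1,j}-c_{i,j+1}+c_{i+1,j+1}. \]
Taking all four signs positive gives the \textit{collapsing sum} $\sigma(C)$. In a \textit{partial matrix} $A\in G_*^{m\times n}$, each entry is either a specified element of $G$ or a blank, written $*$. Filling every blank with an element of $G$ produces a \textit{completion} of $A$, and $A$ is \textit{consistent} with $B$ if $\sigmam(C)=B$ for some completion $C$. When a matrix is subtracted from $A$, the blanks stay blank.

\begin{question}
Which partial matrices are consistent with $B$, and how many of their completions satisfy $\sigmam(C)=B$?
\end{question}

The answer involves the bipartite graph $H_A$, which has a vertex $x_i$ for each row, a vertex $y_j$ for each column, and an edge $x_iy_j$ for each specified entry $a_{i,j}$. Write $c(H_A)$ for its number of components. As in \cite{dillon}, a \textit{cycle} is a closed walk $(x_{i_1},y_{j_1},\dots,x_{i_\ell},y_{j_\ell},x_{i_{\ell+1}}=x_{i_1})$ with no repeated edge. We call $A$ \textit{cycle-balanced} if every cycle in $H_A$ satisfies
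\begin{equation}\label{eq:balance}
\sum_{r=1}^{\ell}(a_{i_r,j_r}-a_{i_{r+1},j_r})=0.
\end{equation}
We prove the main theorem of that paper \cite[Theorem 1.3]{dillon} in the following slightly more explicit form.

\begin{theorem}\label{thm:main}
Let $A\in G_*^{m\times n}$ and $B\in G^{(m-1)\times(n-1)}$, and let $\widetilde B$ be any matrix with $\sigmam(\widetilde B)=B$. Then $A$ is consistent with $B$ if and only if $A-\widetilde B$ is cycle-balanced. When this holds, there is a set $F$ of $c(H_A)-1$ blanks such that every way of filling $F$ extends to exactly one completion $C$ of $A$ with $\sigmam(C)=B$. In particular, there are $k^{c(H_A)-1}$ such completions if $|G|=k$, and for $G\neq\{0\}$ the completion is unique if and only if $H_A$ is connected.
\end{theorem}

The condition $G\ne\{0\}$ is implicit in \cite{dillon}; over the trivial group, every partial matrix has just one completion. The version for $\sigma$ follows by a change of signs.\footnote{Let $M'$ be obtained from $M$ by multiplying the $(i,j)$th entry, if specified, by $(-1)^{i+j}$. Then $\sigmam(C')=\sigma(C)'$, so the theorem holds for $\sigma$ with the condition that $(A-\widetilde B)'$ be cycle-balanced. These signs are missing from footnote 2 in the arXiv version of \cite{dillon}, but they are needed: the integer matrix $\left(\begin{smallmatrix}1&-1&1\\0&0&0\end{smallmatrix}\right)$ has collapsing sum $0$, while its corners add up to $2$.}

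Dillon's proof first identifies the kernel of $\sigmam$ with the matrices $(u_i+v_j)$. It obtains necessity by an induction that reduces to minimal cycles, and sufficiency by making $H_A$ connected and defining the entries as path sums, which must be independent of the path. A further argument counts the pairs $(u,v)$ and determines which of them give the same matrix. The shortest earlier route we know combines the same description of the kernel with the standard argument for balanced gain graphs \cite{rybnikov-zaslavsky,zaslavsky}: choose a spanning forest, solve the equations $u_i+v_j=a_{i,j}-\tilde b_{i,j}$ along it, check the other edges on their fundamental cycles, and count the pairs $(u,v)$ up to a constant.

Our proof starts from the entirely blank matrix, for which $\widetilde B$ is already a solution, and keeps a solution in hand while entries are added. Whenever a new entry closes a cycle, that solution supplies its value. We therefore need no parametrization of the kernel, spanning forest, or path sums, and the step that proves existence also counts the completions.

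The ingredients are classical, and only their arrangement into a proof of Theorem~\ref{thm:main} is offered as new. The row and column shift below is \textit{switching} of gain graphs \cite{zaslavsky}. Entries determined by cycles are familiar from rank-one completion, the multiplicative analogue of our problem, treated by Cohen, Johnson, Rodman, and Woerdeman \cite{cjrw} and by Hadwin, Harrison, and Ward \cite{hhw} (see \cite[Section 2.3]{kubjas-rosen} for an account). Merging components edge by edge is the pattern of Kruskal's algorithm \cite{kruskal} and of the folklore inductive proof that a graph without odd cycles is bipartite. Dillon also fills blanks between components, using zeros. No result from these sources is assumed.

\section{Extension by a single entry}\label{sec:entry}

A \textit{solution} of a partial matrix $P$ is a completion $C$ with $\sigmam(C)=0$, and $P$ is \textit{solvable} if it has one.

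\begin{lemma}\label{lem:necessary}
Every solvable partial matrix is cycle-balanced.
\end{lemma}
\begin{proof}
Let $C$ be a solution. The equations $c_{i,j}-c_{i+1,j}=c_{i,j+1}-c_{i+1,j+1}$ say that consecutive rows of $C$ differ by a constant, so any two rows do. The sum in \eqref{eq:balance} therefore equals $\sum_{r=1}^\ell(c_{i_r,1}-c_{i_{r+1},1})=0$.
\end{proof}

Call a blank $(i,j)$ of $P$ \textit{free} if $x_i$ and $y_j$ lie in different components of $H_P$, and \textit{forced} otherwise.

\begin{lemma}\label{lem:entry}
Let $P$ be a solvable partial matrix.
\begin{enumerate}
\item[\textup{(a)}] At a free blank, every value keeps $P$ solvable.
\item[\textup{(b)}] At a forced blank, one value keeps $P$ solvable, and every other value destroys cycle-balance (and hence solvability).
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C$ be a solution of $P$, and let $(i,j)$ be the blank.

(a) Given $g\in G$, add $g$ to every row of $C$ in the component of $x_i$, and subtract $g$ from every column in that component. Adding a constant to a row or column does not affect $\sigmam(C)$. A specified entry of $P$ has its row and column in the same component, so it is unchanged. The result is thus a solution of $P$, and its $(i,j)$th entry is the arbitrary element $c_{i,j}+g$.

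(b) The value $c_{i,j}$ keeps $P$ solvable. The new edge $x_iy_j$ lies on a cycle, whose sum \eqref{eq:balance} is then $0$ by Lemma~\ref{lem:necessary}. The new entry occurs exactly once in that sum, so any other value makes it nonzero.
\end{proof}

\section{Existence and number of completions}\label{sec:completions}

We apply Lemma~\ref{lem:entry} once at each position, taking the specified positions of $A$ first.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Subtracting $\widetilde B$ from $A$ and from its completions, we may take $\widetilde B=0$ and $B=0$. Necessity is then Lemma~\ref{lem:necessary}.

Suppose that $A$ is cycle-balanced. Start with the entirely blank matrix, which has the solution $0$, and copy in the specified entries of $A$ one at a time. Each stage is cycle-balanced because $A$ is, so each stage is solvable by Lemma~\ref{lem:entry}. Hence $A$ is solvable.

Now continue through the blanks of $A$ in a fixed order. The solutions of $A$ are exactly the ways to fill them while remaining solvable, and Lemma~\ref{lem:entry} allows every value at a free step and exactly one at a forced step. The set $F$ of blanks that are free when reached depends only on the graph and the order, so every way of filling $F$ extends to exactly one solution. A free step lowers the number of components by one, a forced step preserves it, and the final graph $K_{m,n}$ is connected. Thus $|F|=c(H_A)-1$.
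\end{proof}

\begin{example}
Take $G=\mathbb Z$ and $A=\left(\begin{smallmatrix}1&2&*\\4&5&*\end{smallmatrix}\right)$. Copying in the entries $1$, $5$, and $2$, shown in bold, produces the solutions
\[
\begin{pmatrix}0&0&0\\0&0&0\end{pmatrix}\to
\begin{pmatrix}\mathbf1&1&1\\0&0&0\end{pmatrix}\to
\begin{pmatrix}\mathbf1&1&1\\5&\mathbf5&5\end{pmatrix}\to
\begin{pmatrix}\mathbf1&\mathbf2&2\\4&\mathbf5&5\end{pmatrix}.
\]
Position $(2,1)$ is now forced, and it already holds the required $4$ because $A$ is cycle-balanced. Next $(1,3)$ is free, and after it $(2,3)$ is forced. The solutions of $A$ are $\left(\begin{smallmatrix}1&2&t\\4&5&t+3\end{smallmatrix}\right)$ for $t\in\mathbb Z$.\hfill$\lozenge$
\end{example}

We close with two comments. First, Dillon notes that the theorem remains true with countably many rows or columns, and our proof covers this case as well. Both lemmas hold as written. Enumerate the vertices and the positions. In Lemma~\ref{lem:entry}(a) we may equally well shift the component of $y_j$, which changes $c_{i,j}$ by $-g$. While copying in $A$, always shift whichever of the two components has the larger least vertex. Each time a given row or column is shifted, the ensuing merger lowers the least vertex of its component, so this happens only finitely often. Each entry of the successive solutions is therefore eventually constant. The limit completes $A$, and it is a solution because each equation involves only four entries. Likewise, every sequence of allowed choices at the blanks yields a solution, since each $2\times2$ block is full after finitely many steps. Finally, any finite set of components of $H_A$ merges after finitely many steps. Hence $|F|=c(H_A)-1$ when $c(H_A)$ is finite, and $F$ is countably infinite otherwise.

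Second, although we did not need it, the isomorphism of \cite[Theorem 1.1]{dillon} follows from the same observations. If $\sigmam(C)=0$, then the rows of $C$ differ by constants, so $c_{i,j}=(c_{i,1}-c_{1,1})+c_{1,j}$. Conversely, every matrix $(u_i+v_j)$ arises from $0$ by adding constants to rows and columns, so it lies in the kernel. Every $B$ has a preimage: fill the first row and column with zeros, and solve $\sigmam(C)_{i,j}=b_{i,j}$ for $c_{i+1,j+1}$ in lexicographic order. Thus $G^{(m-1)\times(n-1)}$ is isomorphic to the quotient of $G^{m\times n}$ by the subgroup of matrices $(u_i+v_j)$.

\end{document}
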